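# Differentially Private Synthetic Data for All Halfspaces and Regression Quantiles, with Log-Star Dependence on the Domain Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(\varepsilon,\delta)$-differentially private (DP) synthetic data for records that lie in a known set of $N$ points in $\mathbb{R}^d$ and are otherwise arbitrary. On the line, roughly $\log^* N$ records are known to suffice for releasing all quantiles. We prove the analogue in every dimension. With $\widetilde O(d^{10}\log^* N/(\alpha^2\varepsilon))$ records, one can release a dataset that matches, within $\alpha$, the fraction of records in every halfspace and in every Boolean combination of a constant number of halfspaces. The earlier bounds known to us grow as a power of $\ln N$, even in the plane. The factor $\log^* N$ is necessary for small $\varepsilon$ and $\delta$, and no bound that is polynomial in $d$ can have a smaller exponent of $1/\alpha$.

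One release therefore supports linear quantile regression at every level and under every constraint, and it approximately preserves the regression depth of every fit. We also find a single fit whose depth is within an additive $\widetilde O(d^9\log^* N/\varepsilon)$ of the maximum. The main tool is a private cover of the parameter space by simplices, which rests on a topological argument. Our results concern sample complexity, and the algorithms are not computationally efficient.

## 1. Introduction

Linear quantile regression at level $r\in(0,1)$ fits a dataset $\mathcal D=\{(\boldsymbol x_i,y_i)\}_{i=1}^n$ by minimizing
$$\widehat{\mathcal L}_r(\boldsymbol\theta;\mathcal D):=\frac1n\sum_{i=1}^n c_r(y_i-\boldsymbol\theta^\top\boldsymbol x_i),\qquad c_r(u):=ru^++(1-r)(-u)^+.$$
Chen & Chua (2023) gave DP algorithms with nearly optimal excess risk for this problem, for one level $r$ and a known bound on the norm of the optimal parameter. One of their motivations was that the large literature on private quantiles does not cover regression.

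That literature achieves much more than one fit with small risk. For arbitrary data in an ordered domain of size $N$, it releases the whole distribution function, and hence every quantile. The required sample size grows only like the iterated logarithm $\log^* N$, which is optimal (Bun et al. 2015, Kaplan et al. 2020a, Cohen et al. 2023). The range and the precision of the data are thus almost irrelevant.

In regression, the role of the distribution function is played by the fractions of records with $y\le\boldsymbol\theta^\top\boldsymbol x$ and $\boldsymbol v^\top\boldsymbol x>t$, for all $\boldsymbol\theta,\boldsymbol v,t$. These fractions determine the coverage of every linear rule. They also determine $\widehat{\mathcal L}_r$ up to an additive constant, for every $r$. Carrying the theory of private quantiles over to regression therefore means releasing halfspace counts with $\log^* N$ dependence on the domain.

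General-purpose release mechanisms need a number of records that is polynomial in $\ln N$ (Blum et al. 2008, Dwork et al. 2010, Hardt & Rothblum 2010, Ghazi et al. 2025). Log-star bounds are known for producing *one* geometric object, such as a center point or a separating halfspace (Beimel et al. 2019, Kaplan et al. 2020b, Nissim et al. 2025, Afzali et al. 2026, Karni & Tsfadia 2026). However, the known route from learning to release runs an online learner (Bousquet et al. 2020, Ghazi et al. 2021). Its cost is polynomial in Littlestone dimensions, which for halfspaces are $\Omega(\ln N)$. The underlying difficulty is that two halfspaces may agree on all real records and disagree on all synthetic ones.

### 1.1. Our Contributions

Our main contribution is a synthetic data algorithm for Boolean combinations of halfspaces on any finite domain. Its sample size is polynomial in the dimension and nearly linear in $\log^* N$ (Theorem 3.3). Second, we privately maximize any bounded-sensitivity function of the residual signs, under arbitrary constraints on the parameter, with additive error $\widetilde O(d^9\log^*N/\varepsilon)$ (Theorem 3.4). Standard arguments show that the dependence on $N$ and the exponent of $\alpha$ in Theorem 3.3 are each essentially optimal (Theorem 3.5). Section 4 gives consequences for quantile regression, inventory control and polynomial range queries. The proofs are in Appendices A and B.

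The new ingredient is Theorem 3.2. It constructs a privacy-stable measure on simplices such that *every* parameter lies in simplices that few records cross, and these have non-negligible mass. Membership in a simplex constrains a halfspace on the entire domain, including synthetic points not yet chosen. This removes the difficulty above.

The other ingredients are borrowed. Algorithm 1 adapts the convexified constraints of Kaplan et al. (2020b) and the block aggregation of Nissim et al. (2025). The privacy analysis of a sum over labelings follows Beimel et al. (2015). Algorithm 2 is boosting for queries (Dwork et al. 2010), run on our measure. Non-private covers by simplices are classical (Clarkson 1987; see also Braverman et al. 2021). Haghtalab et al. (2020) used bracketing for private release when the data are smooth with respect to a public distribution.

**Notation:** The domain is a known set $\mathcal Z\subset\mathbb R^d$ of $N\ge2$ points, and $\mathcal D=(z_1,\dots,z_n)\in\mathcal Z^n$. For $q:\mathcal Z\to\{0,1\}$, we write $q(\mathcal D)$ for its average over $\mathcal D$. Signs take values in $\Sigma:=\{-1,0,1\}$. All measures on lists of vectors have finite support, and $|\nu|$ is the total mass of $\nu$. Throughout, $\varepsilon\in(0,1]$, $\alpha,\beta,\delta\in(0,1/2]$, and $\Lambda:=\ln(n/(\beta\delta))$. The symbol $\widetilde O$ hides powers of $\Lambda$.

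## 2. Preliminaries

**Definition 2.1** (Closeness and privacy). Two measures $\lambda,\lambda'$ are $(\varepsilon,\delta)$-*close* if $\lambda(E)\le e^\varepsilon\lambda'(E)+\delta$ and $\lambda'(E)\le e^\varepsilon\lambda(E)+\delta$ for all events $E$. An algorithm is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on any two neighboring inputs, meaning inputs that differ in one record.

**Definition 2.2** (Sign queries). Let $\mathcal F$ be a nonempty set of maps $\Sigma^k\to\{0,1\}$. The class $\mathcal Q(\mathcal F)$ consists of the queries
$$q(z)=f(\operatorname{sgn}\langle w_1,z\rangle,\dots,\operatorname{sgn}\langle w_k,z\rangle),\qquad f\in\mathcal F,\quad w_1,\dots,w_k\in\mathbb R^d .$$

Affine halfspaces are covered by appending a constant coordinate to the records.

**Lemma 2.3** (Cohen et al. 2023; stated as in Nissim et al. 2025, Theorem 8). *There is a number*
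$$n_{\mathsf{IP}}(N',\beta_0,\delta_0)=O\Big(\log^*N'\cdot\ln^2\frac{\log^*N'}{\beta_0\delta_0}\Big)$$
*with the following property. On any ordered set of at most $N'$ elements, a $(1,\delta_0)$-DP algorithm $\mathsf{IP}$ takes $n_{\mathsf{IP}}$ inputs and, with probability at least $1-\beta_0$, returns an element between their minimum and maximum.*

**Lemma 2.4** (Standard facts).

1. *For $u_1,\dots,u_n\in\mathbb R^d$, the vector $(\operatorname{sgn}\langle w,u_i\rangle)_{i\le n}$ takes at most $(2n+1)^d$ values as $w$ ranges over $\mathbb R^d$.*
2. *(Chernoff bounds; Hoeffding 1963.) Let $\widehat a$ be the mean of $s$ draws without replacement from a binary population with mean $a$. Then $\Pr[\widehat a\ge a+t]\le e^{-st^2/(2(a+t))}$ and $\Pr[\widehat a\le a-t]\le e^{-st^2/(2a)}$ for $t>0$.*
3. *(Blumer et al. 1989.) Suppose a family of events in a finite probability space has at most $\Pi$ distinct intersections with any $2R$ points, where $R\ge64$. With probability at least $1-2\Pi\,2^{-R/16}$, a sample of $R$ independent points hits every member of probability greater than $1/8$.*
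4. *(Dwork et al. 2010.) For any $\delta'>0$, an adaptive composition of $L$ algorithms that are each $(\varepsilon_0,\delta_0)$-DP is $\big(\varepsilon_0\sqrt{2L\ln(1/\delta')}+L\varepsilon_0(e^{\varepsilon_0}-1),\,L\delta_0+\delta'\big)$-DP.*
5. *(Poincaré–Miranda; see Kulpa 1997.) A continuous map of $[-1,1]^d$ into itself that sends each facet into itself is surjective.*

## 3. Private Algorithms from a Cover by Simplices

We first construct the cover. We then use it for synthetic data and for selecting one parameter, and close with lower bounds.

### 3.1. A Private Cover

For a finite list $V$ of vectors, let $\operatorname{pos}(V)$ be the set of their linear combinations with strictly positive coefficients. A point $z$ *crosses* $V$ if $\langle v,z\rangle>0>\langle v',z\rangle$ for some $v,v'\in V$. Put $V(z):=\operatorname{sgn}\sum_{v\in V}\langle v,z\rangle$. If $z$ does not cross $V$, then
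$$\operatorname{sgn}\langle w,z\rangle=V(z)\quad\text{for all }w\in\operatorname{pos}(V).\tag{1}$$

**Cells.** The hyperplanes $\{w:\langle w,z\rangle=0\}$, for $z\in\mathcal Z\setminus\{0\}$, cut the cube $W:=[-1,1]^d$ into a polyhedral complex $\mathcal C$. This complex does not depend on the data. Its *cells* are nonempty closed polytopes of dimensions $0,\dots,d$. For a cell $P$, let $P(z)$ be the constant value of $\operatorname{sgn}\langle\cdot,z\rangle$ on its relative interior, and let $W_P$ be the smallest face of $W$ containing $P$. A *flag* is a chain of cells $P_0\subset\dots\subset P_d$ with $\dim P_j=j$.

**Labels.** A vector $w$ *violates* a labeled record $(z,\sigma)\in\mathcal Z\times\Sigma$ if $\operatorname{sgn}\langle w,z\rangle\notin\{0,\sigma\}$. The vectors that do not violate it form a closed convex set. For a list $B$ of records, $B^P$ denotes $B$ with the labels $P(z)$. For a labeled list $B$ and a face $\Phi$ of $W$, define the polytope
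$$G(B,\Phi,\eta):=\operatorname{conv}\{w\in\Phi:\ w\text{ violates at most a fraction }\eta\text{ of }B\}.$$

Given $\gamma\in(0,1]$ and $\delta_0\in(0,1/2]$, set
$$\Delta=\frac{\gamma}{2d(d+1)^2},\quad s=\Big\lceil\frac{32d^2\ln(3n)}{\Delta}\Big\rceil,\quad m=n_{\mathsf{IP}}\Big((3N)^s,\frac1{2d},\delta_0\Big),\quad M=d(d+1)ms.\tag{2}$$
We assume $M<n$ in this subsection. Algorithm 1 computes a private substitute for a point of a cell.

> **Algorithm 1** Private Vertex ($\mathsf{Vertex}$)
>
> **Input:** A face $\Phi$ of $W$, and blocks $B_{p,l}$ of $s$ labeled records each, for $p\le d$ and $l\le m$.
>
> For $p=1,\dots,d$:
>
> 1. For each $l$, let $t_l$ be the largest $w_p$ over all $w\in G(B_{p,l},\Phi,(2p-1)\Delta)$ with $w_1=v_1,\dots,w_{p-1}=v_{p-1}$. Set $t_l=0$ if there is no such $w$.
> 2. Set $v_p\leftarrow\mathsf{IP}(t_1,\dots,t_m)$. The ordered set used by $\mathsf{IP}$ consists of all values that Step 1 can produce from a block in $(\mathcal Z\times\Sigma)^s$, given $\Phi$ and $v_1,\dots,v_{p-1}$.
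>
> **Return** $v=(v_1,\dots,v_d)$.

A run is *successful* if each $v_p$ lies between the smallest and the largest of its inputs $t_l$. Let $S$ be a uniformly random ordered sample of $M$ records of $\mathcal D$, drawn without replacement. Split it by position into $S_0,\dots,S_d$, each consisting of $dm$ blocks of size $s$.

**Lemma 3.1.** *$\mathsf{Vertex}$ is $(1,\delta_0)$-DP in its labeled records, and on every input it is successful with probability at least $1/2$. Moreover, with probability at least $1/2$, the sample $S$ is* representative *in the following sense. For every $j$ and every cell $P$, each successful run on $(W_P,S_j^P)$ returns a point of $W_P$ that violates at most $\gamma n/(d+1)$ records of $\mathcal D^P$.*

The *trace* of a flag on $S$ consists of the faces $W_{P_j}$ and the labels that $P_j$ gives to the positions of $S_j$, for $j=0,\dots,d$. Let $\operatorname{Tr}(S)$ be the set of distinct traces. Given a trace $\tau$, run $\mathsf{Vertex}$ independently on its $d+1$ parts to get points $v^0,\dots,v^d$. For nonempty $J\subseteq\{0,\dots,d\}$, put $V_{\tau,J}:=(v^j)_{j\in J}$. Define the unnormalized measures
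$$\nu_S:=\sum_{\tau\in\operatorname{Tr}(S)}\ \sum_{J\neq\emptyset}\operatorname{Law}(V_{\tau,J}),\qquad \nu_{\mathcal D}:=\mathbb E_S[\nu_S].\tag{3}$$

**Theorem 3.2** (Private cover). *Suppose $M<n$, and let $H:=(64n)^d$. For every $\mathcal D\in\mathcal Z^n$:*

1. *$1\le|\nu_{\mathcal D}|\le H$.*
2. *For every $w\in\mathbb R^d$,*
$$\nu_{\mathcal D}\{V:\ w\in\operatorname{pos}(V)\text{ and at most }\gamma n\text{ records of }\mathcal D\text{ cross }V\}\ge2^{-(d+2)}.$$
3. *For every neighbor $\mathcal D'$, the measures $\nu_{\mathcal D}$ and $\nu_{\mathcal D'}$ are $(9M/n,\,H\delta_0)$-close.*

For part 2, we triangulate $W$ using the barycenters of the cells, and then move each barycenter to its private substitute. The moved simplices may overlap or collapse, and a substitute may be far from its cell. They still cover $W$, by Lemma 2.4(5).

It is essential that $H$ depends on neither $N$ nor $\delta_0$. We can make $\delta_0$ much smaller than $1/H$ at a cost polynomial in $d\ln n$. The measure then stays private when it is reweighted toward very rare simplices.

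### 3.2. Synthetic Data

A *test* is a tuple $a=(f,V_1,\dots,V_k)$ with $f\in\mathcal F$. It has mass $\mu_{\mathcal D}(a):=\prod_{i=1}^k\nu_{\mathcal D}(V_i)$ and defines two queries,
$$q_a(z):=f(V_1(z),\dots,V_k(z)),\qquad b_a(z):=\mathbb 1\{z\text{ crosses some }V_i\}.$$
Let $\rho:=\alpha/20$. For a candidate dataset $\mathcal E$, put
$$\operatorname{err}(a,\mathcal E):=\max\{|q_a(\mathcal E)-q_a(\mathcal D)|,\ |b_a(\mathcal E)-b_a(\mathcal D)|\},$$
$$\phi(a,\mathcal E):=\min\{1,\ (\operatorname{err}(a,\mathcal E)/\rho-3)^+\}.$$
Let $\kappa:=\ln\big(|\mathcal F|(2^{d+2}H)^k\big)$, let $T$ be the smallest odd integer greater than $4\kappa$, and set
$$n_0=\Big\lceil\frac{\Lambda}{\rho^2}\Big\rceil,\quad R=\lceil64dn_0\Lambda\rceil,\quad\varepsilon_1=\frac{\varepsilon}{16\sqrt{TR\ln(2/\delta)}},\quad\gamma=\frac\rho k,\quad\delta_0=\frac{\delta e^{-\kappa-T}}{8kTR}.\tag{4}$$

> **Algorithm 2** Private Release ($\mathsf{Release}$)
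>
> **Input:** A dataset $\mathcal D$, a family $\mathcal F$, and the parameters in (4).
>
> For $t=1,\dots,T$:
>
> 1. Draw $R$ independent tests from $\pi_t(a)\propto\mu_{\mathcal D}(a)\exp\big(\sum_{u<t}\phi(a,\mathcal E_u)\big)$.
> 2. For each drawn test, add independent Laplace noise of scale $1/(n\varepsilon_1)$ to $q_a(\mathcal D)$ and to $b_a(\mathcal D)$.
> 3. Choose $\mathcal E_t\in\mathcal Z^{n_0}$ to minimize the largest deviation from these $2R$ noisy values.
>
> **Return** $\widetilde{\mathcal D}\in\mathcal Z^n$ minimizing $\max_{q\in\mathcal Q(\mathcal F)}\big|q(\widetilde{\mathcal D})-\operatorname{median}_{t\le T}q(\mathcal E_t)\big|$.

Ties are broken by a fixed rule. Our main result is the following.

**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal Z\subset\mathbb R^d$ be any set of $N$ points, let $K:=kd+\ln|\mathcal F|$, and suppose that*
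$$n\ \ge\ C\,\frac{k^2d^{15/2}K^{5/2}\Lambda^6\,\log^*N}{\alpha^2\varepsilon}.\tag{5}$$
*Then $\mathsf{Release}$ is $(\varepsilon,\delta)$-DP. For every $\mathcal D\in\mathcal Z^n$, with probability at least $1-\beta$,*
$$\max_{q\in\mathcal Q(\mathcal F)}|q(\widetilde{\mathcal D})-q(\mathcal D)|\le\alpha .$$

For constant $k$, we may let $\mathcal F$ contain all maps, and (5) reads $n\ge\widetilde O(d^{10}\log^*N/(\alpha^2\varepsilon))$. The proof uses boosting to shrink the mass of badly answered tests below the mass that Theorem 3.2 guarantees around each query. Neither $T$ nor $R$ depends on $N$.

### 3.3. Selecting One Parameter

When only one parameter is wanted, the error in counts is polylogarithmic in $n$. Let $U:(\mathcal Z\times\Sigma)^n\to\mathbb R$ change by at most $1$ when one labeled record is replaced, and put
$$u(\mathcal D,w):=U\big((z_i,\operatorname{sgn}\langle w,z_i\rangle)_{i\le n}\big).$$

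**Theorem 3.4.** *For every such $U$ and every nonempty public set $\Theta\subseteq\mathbb R^d$, there is an $(\varepsilon,\delta)$-DP algorithm with output $\widehat w\in\Theta$ such that, for every $\mathcal D\in\mathcal Z^n$, with probability at least $1-\beta$,*
$$u(\mathcal D,\widehat w)\ge\max_{w\in\Theta}u(\mathcal D,w)-O\big(d^9\Lambda^4\log^*N/\varepsilon\big).$$

No convexity of $u$ or $\Theta$ is needed. The relabeling method of Beimel et al. (2015) also handles nonconvex scores, but it requires a private learner whose output lies in $\Theta$. The cover removes that requirement.

### 3.4. Lower Bounds

**Theorem 3.5.** *Suppose an $(\varepsilon,\delta)$-DP algorithm on $\mathcal Z^n$ returns, with probability at least $0.9$ on every input, a dataset that is $\alpha$-accurate for all affine halfspaces.*

1. *If $\varepsilon<1/4$ is fixed, $\delta\le1/(50n^2)$ and $\alpha<1/2$, then $n=\Omega(\log^*N)$ for every domain $\mathcal Z$ of size $N$.*
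2. *If $\mathcal Z=\{0,1\}^{p+1}$, $n=2^p$, $\varepsilon\le1$ and $\delta\le0.1$, then $\alpha>1/(10(2p+1)\sqrt n)$.*

Part 1 is a direct consequence of Bun et al. (2015). Part 2 is a reconstruction attack in the style of Dinur & Nissim (2003) and Dwork & Yekhanin (2008). Its dimension is logarithmic in $n$, so it excludes any sample bound of the form $\operatorname{poly}(d,\Lambda,\ln N)\,\alpha^{-2+c}$ with $c>0$.

## 4. Applications

### 4.1. Private Quantile Regression

Let the records $z=(\boldsymbol x,y)$ lie in a known set $\mathcal Z\subset\mathbb R^{d+1}$ of size $N$, with intercept $x_1=1$. For example, $\mathcal Z$ may consist of all such vectors in a given floating-point format. Write $\|\boldsymbol v\|_{\mathcal Z}:=\max_{(\boldsymbol x,y)\in\mathcal Z}|\boldsymbol v^\top\boldsymbol x|$.

The regression counterpart of rank is the *regression depth* of Rousseeuw & Hubert (1999),
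$$\operatorname{depth}(\boldsymbol\theta;\mathcal D):=\min_{\boldsymbol v\ne0}\#\{i:(y_i-\boldsymbol\theta^\top\boldsymbol x_i)\,\boldsymbol v^\top\boldsymbol x_i\ge0\}.$$

**Theorem 4.1.** *Suppose $n\ge C'd^{10}\Lambda^6\log^*N/(\alpha^2\varepsilon)$ for a large enough absolute constant $C'$. There is an $(\varepsilon,\delta)$-DP release $\widetilde{\mathcal D}$ such that, for every $\mathcal D\in\mathcal Z^n$, the following hold together with probability at least $1-\beta$.*

1. *For every $\boldsymbol\theta$, the empirical distribution functions of $y-\boldsymbol\theta^\top\boldsymbol x$ under $\mathcal D$ and $\widetilde{\mathcal D}$ differ by at most $\alpha$, and the two depths of $\boldsymbol\theta$ differ by at most $\alpha n$.*
2. *For every $r\in(0,1)$, the function $\widehat{\mathcal L}_r(\cdot\,;\mathcal D)-\widehat{\mathcal L}_r(\cdot\,;\widetilde{\mathcal D})$ is $2\alpha$-Lipschitz on $\mathbb R^d$ with respect to $\|\cdot\|_{\mathcal Z}$.*
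3. *For every $r$, every $\Theta\subseteq\mathbb R^d$ and every penalty $\Psi:\Theta\to\mathbb R$, each minimizer $\widetilde{\boldsymbol\theta}$ of $\widehat{\mathcal L}_r(\cdot\,;\widetilde{\mathcal D})+\Psi$ over $\Theta$ satisfies, for all $\boldsymbol\theta\in\Theta$,*
$$\widehat{\mathcal L}_r(\widetilde{\boldsymbol\theta};\mathcal D)+\Psi(\widetilde{\boldsymbol\theta})\le\widehat{\mathcal L}_r(\boldsymbol\theta;\mathcal D)+\Psi(\boldsymbol\theta)+2\alpha\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta\|_{\mathcal Z}.$$

The analyst may choose the level, the subset of covariates and the penalty after seeing $\widetilde{\mathcal D}$. The magnitude of $y$ does not enter the bounds. For one level and a known norm bound, the algorithms of Chen & Chua (2023) remain preferable, since they are efficient and depend far less on $d$.

**Corollary 4.2.** *There is an $(\varepsilon,\delta)$-DP algorithm that, for every $\mathcal D\in\mathcal Z^n$ and with probability at least $1-\beta$, returns a fit whose regression depth is within $O(d^9\Lambda^4\log^*N/\varepsilon)$ of the maximum.*

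### 4.2. Private Inventory Control

With unit underage cost $c_u$ and unit overage cost $c_o$, the ordering rule $\boldsymbol\theta^\top\boldsymbol x$ has empirical newsvendor cost $(c_u+c_o)\widehat{\mathcal L}_r(\boldsymbol\theta;\mathcal D)$, where $r=c_u/(c_u+c_o)$. Suppose $\|\boldsymbol x\|_2\le B_x$ on $\mathcal Z$, and a retailer publishes the release of Theorem 4.1 once.

Each supply chain partner can then optimize over its own set of rules, with its own costs. If those rules have norm at most $B_\theta$, part 3 bounds the partner's excess empirical cost by $4\alpha(c_u+c_o)B_xB_\theta$. By part 1, it also learns the stock-out frequency of every linear rule within $\alpha$. Neither the privacy loss nor the error grows with the number of partners.

### 4.3. Polynomial Ranges

**Corollary 4.3.** *Let $\mathcal X\subset\mathbb R^p$ have $N$ points. Let $\mathcal H$ be any class of functions $f(\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_k)$, where $f\in\mathcal F$ and the $g_i$ are real polynomials of degree at most $b$. Suppose (5) holds with $d=\binom{p+b}{b}$ and a large enough constant. Then each of the following can be done with $(\varepsilon,\delta)$-DP and success probability $1-\beta$:*

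1. *releasing synthetic data that are $\alpha$-accurate for $\mathcal H$;*
2. *given data with binary labels, returning a member of $\mathcal H$ whose empirical error is within $2\alpha$ of the best in $\mathcal H$.*

This covers balls, ellipsoids and polytopes with $k$ facets, together with all their subclasses.

## 5. Conclusions and Future Directions

On finite domains, the log-star sample complexity of releasing all quantiles extends to halfspaces in every dimension, and hence to linear quantile regression. The price is polynomial in the dimension.

Three questions remain. We have not optimized the exponent of $d$, and we do not expect it to be tight. For fixed $d$, the best exponent of $1/\alpha$ may be below $2$, as the discrepancy bounds of Muthukrishnan & Nikolov (2012) suggest. Finally, our algorithms use exhaustive search, and an efficient version would be useful even in low dimension.

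## A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

*Proof.* A labeled record affects one input of one call to $\mathsf{IP}$. The ordered set for that call has at most $(3N)^s$ elements and is fixed by $\Phi$ and the earlier outputs. The later calls do not read the record. Hence $\mathsf{Vertex}$ is $(1,\delta_0)$-DP. Each of its $d$ calls fails with probability at most $1/(2d)$, which gives the success probability.

**Step 1: blocks estimate violations.** For a block $B$ of $S$, a cell $P$ and $w\in W$, let $a$ and $\widehat a$ be the fractions of $\mathcal D^P$ and $B^P$ that $w$ violates. We claim that, with probability at least $1/2$,
$$a\le\eta\ \Rightarrow\ \widehat a\le\eta+\Delta,\qquad\widehat a\le\eta\ \Rightarrow\ a\le\eta+\Delta\tag{6}$$
for all $B,P,w$ and all $\eta\in\{0,\Delta,\dots,(2d-1)\Delta\}$.

By Lemma 2.4(2), each implication fails with probability at most
$$\exp\Big(-\frac{s\Delta^2}{2(\eta+\Delta)}\Big)\le e^{-s\Delta/(4d)}\le(3n)^{-8d}.$$
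For the second implication, we used that $(a-\eta)^2/a$ increases in $a$ for $a>\eta$. The set of violated indices is determined by two sign patterns on $\mathcal D$, so it has at most $(3n)^{2d}$ possible values. There are at most $n$ blocks. The total failure probability is therefore at most $4dn(3n)^{-6d}\le1/2$.

**Step 2: induction on coordinates.** Assume (6), fix $j$ and $P$, and write $G_p:=G(\mathcal D^P,W_P,2p\Delta)$. Taking convex hulls in (6) gives, for each block $B$,
$$G_{p-1}\subseteq G(B^P,W_P,(2p-1)\Delta)\subseteq G_p.\tag{7}$$
We show that, in a successful run, $G_p$ contains a point whose first $p$ coordinates are $v_1,\dots,v_p$. For $p=0$ this holds because $P\subseteq G_0$.

Suppose it holds for $p-1$. By the first inclusion in (7), each maximization in Step 1 of $\mathsf{Vertex}$ is feasible. By the second, each $t_l$ is the $p$-th coordinate of a point of $G_p$ that begins with $v_1,\dots,v_{p-1}$. Since $G_p$ is convex, the same is true of every number between $\min_l t_l$ and $\max_l t_l$, including $v_p$.

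Thus $v\in G_d\subseteq W_P$. By Carathéodory's theorem, $v$ is a convex combination of $d+1$ points that each violate at most $2d\Delta n$ records. A record violated by $v$ is violated by one of them. So $v$ violates at most $2d(d+1)\Delta n=\gamma n/(d+1)$ records. ∎

### A.2. Proof of Theorem 3.2

*Proof.* **Part 1.** Flags exist, so $|\nu_S|\ge1$. Let $\mathcal C_S$ be the coarser complex cut out of $W$ by the records of $S$ alone. Together with the facets of $W$, it uses at most $M+2d\le2n$ hyperplanes.

In a flag of $\mathcal C_S$, each affine hull is the intersection of the next larger one with one of these hyperplanes. This gives at most $(2n)^d$ chains of affine hulls. The chain determines the vertex of the flag. Given a $j$-cell and a $(j+1)$-flat containing it, at most two cells span the flat and contain the $j$-cell. Hence $\mathcal C_S$ has at most $(4n)^d$ flags.

For a cell $P$ of $\mathcal C$, let $\overline P$ be the smallest cell of $\mathcal C_S$ containing it. The relative interior of $P$ lies in that of $\overline P$, so $\overline P$ determines $W_P$ and the labels that $P$ gives to $S$. The trace of a flag of $\mathcal C$ is therefore determined by the weakly increasing chain $\overline P_0\subseteq\dots\subseteq\overline P_d$. This chain lies in a flag of $\mathcal C_S$, and each flag contains $\binom{2d+1}{d}\le4^d$ such chains. It follows that
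$$|\nu_S|\le2^{d+1}|\operatorname{Tr}(S)|\le2^{d+1}(16n)^d\le H.$$

**Part 2.** Since $\operatorname{pos}(V)$ is invariant under positive scaling, we may assume $w\in W$. Call $V$ *good* if it has the two properties in the statement. Fix a representative sample $S$.

For each $j$ and each distinct pair $(W_P,S_j^P)$ with $\dim P=j$, draw one output of $\mathsf{Vertex}$ conditioned on success. Make these draws independently. Write $v_P$ for the point thus assigned to the cell $P$, so that cells with the same $j$ and the same pair share a point. By Lemma 3.1, for every cell $P$, the point $v_P$ lies in $W_P$ and violates at most $\gamma n/(d+1)$ records of $\mathcal D^P$.

The barycentric subdivision of $\mathcal C$ triangulates $W$, and its $d$-simplices correspond to flags. Define $g:W\to W$ by sending the barycenter of each cell $P$ to $v_P$ and extending affinely on each simplex. This map is continuous. A facet $\Phi$ of $W$ is triangulated by barycenters of cells $P\subseteq\Phi$, and for these $v_P\in W_P\subseteq\Phi$. Thus $g(\Phi)\subseteq\Phi$.

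By Lemma 2.4(5), $g$ is onto. Hence there is a flag with
$$w\in\operatorname{conv}\{v_{P_0},\dots,v_{P_d}\}.$$
Let $J$ index the positive coefficients in this convex combination, and let $V=(v_{P_j})_{j\in J}$. Then $w\in\operatorname{pos}(V)$.

Since $P_j\subseteq P_d$, we have $P_j(z)\in\{0,P_d(z)\}$ for every $z$. If no $v_{P_j}$ violates $(z,P_j(z))$, then all the signs $\operatorname{sgn}\langle v_{P_j},z\rangle$ lie in $\{0,P_d(z)\}$, and $z$ does not cross $V$. So at most $\gamma n$ records cross $V$, and $V$ is good.

We have shown that, for every outcome of the conditioned draws, some pair $(\tau,J)$ gives a good list. For a fixed pair, conditioning its $d+1$ independent runs on success multiplies probabilities by at most $2^{d+1}$. A union bound gives
$$1\le2^{d+1}\sum_{\tau,J}\Pr[V_{\tau,J}\text{ is good}]=2^{d+1}\nu_S(\text{good}).$$
Finally, $S$ is representative with probability at least $1/2$.

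**Part 3.** First let $S,S'\in\mathcal Z^M$ differ in one position. For each $\tau\in\operatorname{Tr}(S)$, choose a flag with trace $\tau$, and let $\tau'$ be its trace on $S'$. The two traces have the same faces, and the same labels outside that position. Hence $\tau\mapsto\tau'$ is at most three-to-one.

The corresponding inputs to $\mathsf{Vertex}$ differ in one labeled record of one run. Applying Lemma 3.1 and summing over the at most $H$ pairs $(\tau,J)$ yields, for all $E$,
$$\nu_S(E)\le3e\,\nu_{S'}(E)+H\delta_0.\tag{8}$$

Now let $\mathcal D,\mathcal D'$ differ at index $i$, and put $\xi=M/n$. Conditioning on whether $i$ is sampled gives
$$\nu_{\mathcal D}=(1-\xi)\nu_{\rm out}+\xi\nu_{\rm in},\qquad\nu_{\mathcal D'}=(1-\xi)\nu_{\rm out}+\xi\nu'_{\rm in}.$$
By (8), $\nu_{\rm in}(E)\le3e\,\nu'_{\rm in}(E)+H\delta_0$.

Replacing $i$ by a uniformly chosen unsampled index turns a uniform sample containing $i$ into a uniform sample avoiding $i$. So (8) also gives $\nu_{\rm in}(E)\le3e\,\nu_{\rm out}(E)+H\delta_0$. Averaging these two bounds with weights $\xi$ and $1-\xi$ gives $\nu_{\rm in}(E)\le3e\,\nu_{\mathcal D'}(E)+H\delta_0$. Therefore
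$$\nu_{\mathcal D}(E)\le\nu_{\mathcal D'}(E)+\xi\nu_{\rm in}(E)\le(1+9\xi)\nu_{\mathcal D'}(E)+H\delta_0 .$$
The reverse inequality follows by symmetry. ∎

### A.3. Proof of Theorem 3.3

We need three rules for unnormalized measures.

**Lemma A.1.** *Let $\lambda,\lambda'$ be nonzero, finitely supported and $(\epsilon,\zeta)$-close.*

1. *If both have mass at most $H$, their $k$-fold products are $(k\epsilon,kH^{k-1}\zeta)$-close.*
2. *If $0<\omega,\omega'\le\overline\omega$ and $|\ln\omega-\ln\omega'|\le\epsilon'$ pointwise, then $\omega\lambda$ and $\omega'\lambda'$ are $(\epsilon+\epsilon',\overline\omega\zeta)$-close.*
3. *If $\epsilon\le1$, the normalized measures $\pi,\pi'$ satisfy $\pi(E)\le e^{2\epsilon}\pi'(E)+4\zeta/|\lambda|$ for all $E$.*

*Proof.* Write $\lambda=\lambda_0+\lambda_1$, where $\lambda_0=\min(\lambda,e^\epsilon\lambda')$ pointwise. Then $|\lambda_1|\le\zeta$.

For part 1, $\lambda_0^{\otimes k}\le e^{k\epsilon}\lambda'^{\otimes k}$ and $|\lambda|^k-|\lambda_0|^k\le kH^{k-1}\zeta$. For part 2, $\omega\lambda\le e^{\epsilon+\epsilon'}\omega'\lambda'+\overline\omega\lambda_1$. The reverse directions are symmetric.

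For part 3, use $|\lambda'|\le e^\epsilon|\lambda|+\zeta$ to get
$$\pi(E)\le\frac{e^\epsilon|\lambda'|\pi'(E)+\zeta}{|\lambda|}\le e^{2\epsilon}\pi'(E)+\frac{(e^\epsilon+1)\zeta}{|\lambda|}.\qquad∎$$

*Proof of Theorem 3.3.*

**Step 1: sizes of the parameters.** By (5), each of $d,k,K,1/\alpha$ and $\log^*N$ is at most $n$. From (2) and (4),
$$T=O(K\Lambda),\quad R=O(d\Lambda^2/\alpha^2),\quad\ln(1/\delta_0)=O(K\Lambda),\quad s=O(kd^5\Lambda/\alpha).$$
In particular $s\le n$, so $\log^*((3N)^s)=O(\log^*N+\log^*n)=O(\Lambda\log^*N)$. Hence
$$m=O(K^2\Lambda^3\log^*N),\quad M=O\Big(\frac{kd^7K^2\Lambda^4\log^*N}{\alpha}\Big),\quad\frac1{\varepsilon_1}=O\Big(\frac{\sqrt{Kd}\,\Lambda^2}{\alpha\varepsilon}\Big).$$
For large enough $C$, condition (5) therefore implies
$$\frac{9kM}{n}+\frac{T}{\rho n}\le\varepsilon_1,\qquad\rho n\varepsilon_1\ge\ln\frac{4TR}{\beta},\qquad 4Rk(d+2)+1\le n,\qquad 2T\le n.\tag{9}$$
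The first inequality gives $M<n$, so Theorem 3.2 applies.

**Step 2: privacy.** Let $\mathcal D,\mathcal D'$ be neighbors. By Theorem 3.2 and Lemma A.1(1), the measures $\mu_{\mathcal D}$ and $\mu_{\mathcal D'}$ are $(9kM/n,\,ke^\kappa\delta_0)$-close.

Fix all earlier tests and noisy values. They determine the earlier datasets $\mathcal E_u$. Each $\phi(a,\mathcal E_u)$ changes by at most $1/(\rho n)$ between $\mathcal D$ and $\mathcal D'$, and the weights in Step 1 of $\mathsf{Release}$ lie in $[1,e^T]$. By Lemma A.1(2), (4) and (9), the weighted measures are $(\varepsilon_1,\delta/(8TR))$-close.

They have mass at least $1$, so one draw from $\pi_t$ is $(2\varepsilon_1,\delta/(2TR))$-DP by Lemma A.1(3). Together with its two Laplace answers, it is $(4\varepsilon_1,\delta/(2TR))$-DP. Lemma 2.4(4), with $L=TR$ and $\delta'=\delta/2$, shows that the whole transcript is $(\varepsilon,\delta)$-DP. The output is a function of the transcript.

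**Step 3: each round answers most tests.** By (9), with probability at least $1-\beta/2$, all Laplace noises have magnitude at most $\rho$. Assume this.

In any round, $n_0$ independent draws from $\mathcal D$ answer all $2R$ drawn queries within $\rho$, except with probability $4Re^{-2n_0\rho^2}<1$. Some dataset in $\mathcal Z^{n_0}$ is therefore within $2\rho$ of all the noisy values. So is $\mathcal E_t$, and thus
$$\operatorname{err}(a,\mathcal E_t)\le3\rho\quad\text{for every test drawn in round }t.\tag{10}$$

Consider the events $A_{\mathcal E}:=\{a:\operatorname{err}(a,\mathcal E)>3\rho\}$ for $\mathcal E\in\mathcal Z^{n_0}$. On any $2R$ tests, the values $q_a(z)$ and $b_a(z)$ are determined by the signs of $z$ against at most $2Rk(d+2)$ vectors, namely the members and the sums of the lists. By Lemma 2.4(1) and (9), a point $z$ has at most $n^d$ such patterns. Hence the events have at most $\Pi=n^{dn_0}$ distinct intersections with these tests.

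Conditionally on the past, the tests of round $t$ are independent with law $\pi_t$. By Lemma 2.4(3), in every round they hit each $A_{\mathcal E}$ with $\pi_t(A_{\mathcal E})>1/8$, except with total probability
$$2T\,n^{dn_0}\,2^{-4dn_0\Lambda}\le2Te^{-\Lambda}\le\beta/2.$$
Combining this with (10), with probability at least $1-\beta$,
$$\pi_t\{a:\phi(a,\mathcal E_t)>0\}\le1/8\quad\text{for all }t.\tag{11}$$

**Step 4: boosting.** Assume (11). In each round, the total weighted mass grows by a factor of at most $1+(e-1)/8\le e^{1/4}$. By Markov's inequality and $T>4\kappa$,
$$\mu_{\mathcal D}\Big\{a:\sum_{t\le T}\phi(a,\mathcal E_t)\ge T/2\Big\}\le|\mathcal F|H^ke^{-T/4}<2^{-k(d+2)}.\tag{12}$$

**Step 5: from tests to all queries.** Let $q\in\mathcal Q(\mathcal F)$ be given by $f,w_1,\dots,w_k$. Consider the tests $(f,V_1,\dots,V_k)$ in which, for each $i$, we have $w_i\in\operatorname{pos}(V_i)$ and at most $\gamma n$ records cross $V_i$. By Theorem 3.2(2), they have mass at least $2^{-k(d+2)}$.

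By (12), one of them, say $a$, has $\sum_t\phi(a,\mathcal E_t)<T/2$. Then $\operatorname{err}(a,\mathcal E_t)<4\rho$ in more than half of the rounds.

By (1), $|q-q_a|\le b_a$ on all of $\mathcal Z$. Also $b_a(\mathcal D)\le k\gamma=\rho$. In each of those rounds,
$$|q(\mathcal E_t)-q(\mathcal D)|\le b_a(\mathcal E_t)+|q_a(\mathcal E_t)-q_a(\mathcal D)|+b_a(\mathcal D)\le5\rho+4\rho+\rho=10\rho.$$
Thus the median of $q(\mathcal E_1),\dots,q(\mathcal E_T)$ is within $10\rho$ of $q(\mathcal D)$, for every $q$ at once.

The dataset $\mathcal D$ is a candidate in the final minimization, so $\widetilde{\mathcal D}$ is also within $10\rho$ of all the medians. Its error is at most $20\rho=\alpha$. ∎

### A.4. Proof of Theorem 3.4

*Proof.* Let $A:=Cd^9\Lambda^4\log^*N/\varepsilon$ for a large constant $C$, and let $u^*:=\max_{w\in\Theta}u(\mathcal D,w)$. Any two values of $u(\mathcal D,\cdot)$ differ by at most $n$. If $A\ge n$, return a fixed element of $\Theta$.

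Otherwise, take $\gamma=A/n$ and $\delta_0=\delta/(2^{d+5}H)$. As in Step 1 above, $s=O(d^5\Lambda n/A)$ and $m=O(d^2\Lambda^3\log^*N)$. Hence $9M/n\le\varepsilon/8$ when $C$ is large.

For each list $V$, fix a point $w_V\in\Theta$ independently of the data, choosing it in $\operatorname{pos}(V)$ whenever possible. The algorithm computes
$$h:=u^*+\operatorname{Lap}(2/\varepsilon)-A-2\Lambda/\varepsilon.$$
It then draws $V$ with probability proportional to
$$\lambda(V):=\nu_{\mathcal D}(V)\exp\Big(\frac\varepsilon8\min\{u(\mathcal D,w_V)-h,\,0\}\Big)$$
and returns $w_V$.

Except with probability $e^{-\Lambda}\le\min\{\beta,\delta\}/2$, we have
$$u^*-A-4\Lambda/\varepsilon\le h\le u^*-A.\tag{13}$$
Apply Theorem 3.2(2) to a maximizer of $u(\mathcal D,\cdot)$ over $\Theta$. By (1), each list counted there satisfies $u(\mathcal D,w_V)\ge u^*-A$. So (13) implies $|\lambda|\ge2^{-(d+2)}$.

For privacy, $h$ is $(\varepsilon/2,0)$-DP. Given $h$, the measures $\lambda$ for neighboring datasets are $(\varepsilon/4,H\delta_0)$-close, by Lemma A.1(2). Whenever (13) holds, Lemma A.1(3) gives $\pi(E)\le e^{\varepsilon/2}\pi'(E)+\delta/2$ for the normalized measures. Integrating over $h$ and adding the probability that (13) fails proves $(\varepsilon,\delta)$-DP.

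For accuracy, (13) gives
$$\Pr[u(\mathcal D,w_V)<h-t\mid h]\le2^{d+2}He^{-\varepsilon t/8}.$$
This is at most $\beta/2$ for some $t=O(d\Lambda/\varepsilon)$. The total loss is at most $A+4\Lambda/\varepsilon+t=O(A)$. ∎

### A.5. Proof of Theorem 3.5

*Proof.* **Part 1.** Order $\mathcal Z$ by a linear functional that is injective on it. Since $\alpha<1/2$, a median of the synthetic data along this functional lies between the smallest and the largest real record. Round it down to $\mathcal Z$ if needed. Bun et al. (2015) show that, for fixed $\varepsilon<1/4$ and $\delta\le1/(50n^2)$, privately finding such a point with probability $3/4$ requires $n=\Omega(\log^*N)$.

**Part 2.** Take one record $(u,b_u)$ for each $u\in\{0,1\}^p$, with independent uniform bits $b_u$. For $v\in\{0,1\}^p$ and $0\le j\le p$, let $C(v,j)$ count the records with $b_u=1$ and $\langle u,v\rangle\ge j$. This is the count of the halfspace $\langle u,v\rangle-(p+1)(1-b)\ge j$. Moreover,
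$$\sum_u b_u(-1)^{\langle u,v\rangle}=C(v,0)+2\sum_{j=1}^p(-1)^jC(v,j).$$
An accurate release thus gives each entry of the Hadamard transform of $b$ within $(2p+1)\alpha n$. Inverting the transform gives $\widehat b$ with $\|\widehat b-b\|_2^2\le((2p+1)\alpha n)^2$.

If $\alpha\le1/(10(2p+1)\sqrt n)$, this is at most $n/100$, and rounding recovers at least $96\%$ of the bits. The expected fraction recovered is then at least $0.9\cdot0.96>0.86$. Under $(1,0.1)$-DP, each bit is guessed correctly with probability at most $(e+0.1)/(e+1)<0.76$, a contradiction. ∎

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

*Proof.* Apply Theorem 3.3 in dimension $d+1$, with $k=2$ and all $2^9$ maps $f$. Because of the intercept, every event determined by the signs of $y-\boldsymbol\theta^\top\boldsymbol x-t$ and $\boldsymbol v^\top\boldsymbol x-t'$ is a query. The distribution functions are query values, and each depth is $n$ times a minimum of query values. This proves part 1.

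For part 2, put $\boldsymbol v=\boldsymbol\theta-\boldsymbol\theta'$ and $\boldsymbol\theta_u=\boldsymbol\theta'+u\boldsymbol v$. For each record,
$$c_r(y-\boldsymbol\theta^\top\boldsymbol x)-c_r(y-\boldsymbol\theta'^\top\boldsymbol x)=\int_0^1\boldsymbol v^\top\boldsymbol x\,\Big[(1-r)\mathbb 1\{y\le\boldsymbol\theta_u^\top\boldsymbol x\}-r\,\mathbb 1\{y>\boldsymbol\theta_u^\top\boldsymbol x\}\Big]du,$$
and
$$\boldsymbol v^\top\boldsymbol x=\int_0^{\|\boldsymbol v\|_{\mathcal Z}}\big(\mathbb 1\{\boldsymbol v^\top\boldsymbol x>t\}-\mathbb 1\{\boldsymbol v^\top\boldsymbol x<-t\}\big)\,dt .$$
The loss difference is therefore a signed mixture of queries with total weight $2\|\boldsymbol v\|_{\mathcal Z}$. Its averages over $\mathcal D$ and $\widetilde{\mathcal D}$ differ by at most $2\alpha\|\boldsymbol v\|_{\mathcal Z}$.

Part 3 follows by adding this bound to the inequality that expresses the optimality of $\widetilde{\boldsymbol\theta}$ on $\widetilde{\mathcal D}$. ∎

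### B.2. Proof of Corollary 4.2

*Proof.* Apply Theorem 3.4 in dimension $d+1$, with $\Theta=\{(-\boldsymbol\theta,1):\boldsymbol\theta\in\mathbb R^d\}$ and
$$U\big((z_i,\sigma_i)_{i\le n}\big)=\min_{\boldsymbol v\neq0}\#\{i:\sigma_i\,\boldsymbol v^\top\boldsymbol x_i\ge0\}.$$
Replacing one labeled record changes each count, and hence the minimum, by at most $1$. ∎

### B.3. Proof of Corollary 4.3

*Proof.* Map each point to its vector of monomials of degree at most $b$. Members of $\mathcal H$ become sign queries, so Theorem 3.3 applies. The synthetic records lie in the image of $\mathcal X$ and can be mapped back to $\mathcal X$.

For labeled data, append the label as one more coordinate. The mistake indicator of a member of $\mathcal H$ is then a sign query with $k+1$ signs, from a family of at most $|\mathcal F|$ maps, on a domain of at most $2N$ points. All empirical errors are preserved within $\alpha$. A member of $\mathcal H$ that is best on the synthetic data is therefore within $2\alpha$ of the best on the real data. ∎
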